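# UNSUPERVISED LINEAR CLASSIFICATION BY EXEMPLARS: POLYNOMIAL TIME FOR A FIXED NUMBER OF SMOOTH, WELL-SEPARATED CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discriminative clustering looks for a labeling of the data on which a trained classifier makes few errors. For high-dimensional classes with arbitrary covariances, the known efficient searches rely on Gaussian classes or on sum-of-squares certificates. We prove that smoothness and finitely many moments suffice. Consider at most $Q$ classes in $\mathbb R^d$ with priors bounded below. Assume that each class, after whitening, has a log-density whose Hessian is bounded below, and has projections with bounded moments of order $2Q+1$. Assume also that every two classes are separated along some direction by a large enough constant number of their standard deviations in that direction. This constant does not depend on $d$. For fixed $Q$ and accuracy $\varepsilon$, we recover the number of classes and all but an $\varepsilon$ fraction of the labels from $O(d^{4Q})$ unlabeled points. The running time is polynomial in the sample size and in the logarithm of a condition number. The resulting pairwise least squares classifiers have risk within a factor $1+O(\varepsilon)$ of the supervised optimum. The classes may be multimodal and heavy-tailed, and their shapes may be unrelated.

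***Index Terms***— Discriminative Clustering, Exemplars, Nonparametric Mixtures, Markov–Bernstein Inequality

## 1. INTRODUCTION

Exemplar-based clustering describes clusters through selected data points, and so avoids fitting a parametric density [1]. Discriminative clustering judges a hypothetical labeling by the classifier trained on it. [2] uses the support vector machine and [3] uses least squares, while [4] shows that the search for the largest margin is NP-hard. [5] joins the two approaches. It bounds the error of an unsupervised plug-in classifier by pairwise similarities, and adds the bound to an exemplar objective. Its aim is to cluster complex, high-dimensional data whose class densities are only assumed to be smooth and bounded. However, the remainder in its bound is small only for samples exponential in the dimension, and its optimization has no global guarantee. This leaves a basic question. If smooth nonparametric classes are easy to separate with labels, can they be separated efficiently without labels?

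Existing polynomial-time guarantees restrict either the geometry or the distributions. [6] and [7] allow nonparametric classes, but measure separation against the largest standard deviation in any direction. This excludes elongated classes that a hyperplane separates easily. [8] treats heavy-tailed spherical components whose characteristic functions decay slowly. [9] clusters two arbitrary Gaussians that are well separated by a hyperplane. [10] and [11] handle any fixed number of separated Gaussians, and [12] improves the exponent for centered Gaussians and for equal covariances.

Beyond Gaussians, the method of [10] needs sum-of-squares certificates of concentration and anti-concentration. [13] obtains a quasi-polynomial algorithm in this way for light-tailed classes with nearly independent coordinates. Moment bounds can be certified for subgaussian [14] and log-concave [15] distributions. Certifying them for all distributions that obey them would refute the small-set expansion hypothesis [16]. Smoothing does not help with this, since adding standard Gaussian noise to an isotropic vector changes its fourth moment in direction $v$ by exactly $9|v|^4$.

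We answer the question affirmatively for linear classifiers and a fixed number of classes, under affine-invariant bounds on smoothness and moments. To our knowledge, no polynomial-time guarantee at dimension-free separation was known under these assumptions, even for two classes. Our algorithm is different from that of [5]. It fits a polynomial that nearly vanishes on the data, differentiates it at exemplars to obtain candidate normals, and keeps a cut when it has low density.

Fitting and differentiating a polynomial is the idea of generalized principal component analysis [17], which is exact for noiseless unions of subspaces. [18] uses nearly vanishing polynomials for Gaussian models. Two results make the idea work for nonparametric classes at constant separation. A Markov–Bernstein inequality shows that a polynomial can nearly vanish on a smooth class only if the class is thin in a direction exposed by its derivatives. A convex program produces a single weight function that controls all classes, however different their scales.

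## 2. THE MODEL

A point $X\in\mathbb R^d$ has a latent label $Y\in\{1,\dots,k\}$. The number $k$ is unknown and at most a given $Q\ge2$. We observe independent copies $\mathbf x_1,\dots,\mathbf x_n$ of $X$. Class $i$ has prior $\pi_i\ge\alpha$, density $f_i$, mean $\mu_i$ and nonsingular covariance $\Sigma_i$. We write $P_i,E_i$ for its probability and expectation, and $P_n,E_n$ for the empirical ones.

Let $D=d+1$ and $z=(1,x)$. An affine function is $\ell(x)=v\cdot z$, and quadratic forms on affine functions are identified with $D\times D$ matrices. For a class $i$ and a nonempty set $G$ of classes, define

$$M_i(\ell)=\|\ell\|_i^2=E_i\,\ell(X)^2,\qquad \pi_G=\sum_{i\in G}\pi_i,\qquad M_G=\frac1{\pi_G}\sum_{i\in G}\pi_iM_i .$$

Note that $\alpha M_i\preceq M_G$ for $i\in G$. Let $\kappa$ be the least number with $M_i\preceq\kappa M_j$ for all $i,j$.

### 2.1. Smooth Nonparametric Classes

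We make two assumptions on each class, with constants $L,K\ge1$.

**(A)** $f_i$ is positive, and $\log f_i(x)+\frac L2x^\top\Sigma_i^{-1}x$ is convex.

**(B)** $(E_i|\ell|^{2Q+1})^{1/(2Q+1)}\le K\|\ell\|_i$ for every affine $\ell$.

For example, take any distribution that satisfies (B) and has nonsingular covariance $\Sigma$, such as a suitable distribution on finitely many points. Its convolution with the Gaussian kernel of covariance $h^2\Sigma$ satisfies (A) with $L=1+h^{-2}$, and (B) with $K$ increased by at most $\sqrt{2Q+1}$. Some assumption like (A) is needed for identifiability. Four tight blobs at the corners of a square form two well-separated classes in more than one way.

Given $\Delta>1$, class $j$ *dominates* class $i$ if $M_i\preceq\Delta^2M_j$. The separation assumption is that no class dominates another.

**(C)** For every ordered pair $i\ne j$ there is an affine $\ell$ with $\|\ell\|_i>\Delta\|\ell\|_j$.

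Assumption (C) holds if every pair has a direction $v$ with

$$|v\cdot(\mu_i-\mu_j)|>\Delta\max\{v^\top\Sigma_iv,\ v^\top\Sigma_jv\}^{1/2},$$

as is seen by taking $\ell=v\cdot(x-\mu_j)$. It also allows classes that cross, as in a mixture of linear regressions with small noise, where $\ell$ is the residual of the $j$-th regression. All three assumptions are invariant under invertible affine maps.

### 2.2. Classification without Labels

**Theorem 1.** *(Unsupervised Classification in Polynomial Time) Fix $Q,\alpha,L,K$ and $\varepsilon\in(0,1/2]$. There are numbers $\Delta$ and $C_0$, depending only on these five parameters, such that the following holds for every $d$ and every $\delta\in(0,1)$. Assume (A), (B) and*

$$n\ge C_0\,(d+1)^{4Q}\log(2/\delta).$$

*With probability at least $1-\delta$, the algorithm of Section 2.3 stops after $C_0\,n^{O(1)}\log(2\kappa)$ operations. It returns a partition of $\mathbb R^d$ into cells $S_a$, together with quadratic forms $B_a$. There is a partition of the classes into nonempty groups $G_a$, one for each cell, such that:*

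*(i) The event that $X$ lies outside the cell of the group of $Y$ has probability at most $\varepsilon$, and frequency at most $\varepsilon$ in the sample.*

*(ii) $(1-\varepsilon)M_{G_a}\preceq B_a\preceq(1+\varepsilon)M_{G_a}$ and $|P_n(S_a)-\pi_{G_a}|\le\varepsilon\pi_{G_a}$.*

*(iii) For each group, some class dominates all of its members.*

*In particular, if (C) holds, then every group is a single class. The algorithm then finds $k$ and has misclassification error at most $\varepsilon$.*

Operations are arithmetic operations, comparisons and symmetric eigendecompositions of size at most $n$. The exponent of $n$ is absolute. One can take $\Delta=C\varepsilon^{-O(Q^3)}$ with $C=C(Q,\alpha,L,K)$. Part (i) needs no separation, so the algorithm does not split a class into several clusters.

The parallel Gaussian pancakes of [19] satisfy (A)–(C), with $\alpha,L,K$ depending only on $Q$. Statistical query algorithms need cost $d^{\Omega(Q)}$ to distinguish them from one Gaussian. An exponent $o(Q)$ is therefore not to be expected.

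Since (ii) is a relative bound in every direction, it gives a comparison with supervised learning. The least squares risk of $\ell$ on a pair of classes is

$$\mathcal R_{ij}(\ell)=\pi_iM_i(\ell-1)+\pi_jM_j(\ell+1).$$

It bounds the probability that a point belongs to this pair and is misclassified by the sign of $\ell$. Let $\mathcal R^*_{ij}$ be its minimum over affine $\ell$.

**Corollary 1.** *(Comparison with the Supervised Classifier) In the setting of Theorem 1, suppose that $\mathcal R^*_{ij}<\alpha/\Delta^2$ for all $i\neq j$. On the event of the theorem there is one cell for each class. The minimizer $\hat\ell_{ij}$ of $P_n(S_i)B_i(\ell-1)+P_n(S_j)B_j(\ell+1)$ satisfies*

$$\mathcal R_{ij}(\hat\ell_{ij})\le(1+16\varepsilon)\,\mathcal R^*_{ij}.$$

*Proof.* The optimal $\ell$ has $\|\ell+1\|_j<1/\Delta$ and $\|\ell+1\|_i\ge2-\|\ell-1\|_i>1$, so (C) holds. By (ii), the minimized function lies between $(1-\varepsilon)^2\mathcal R_{ij}$ and $(1+\varepsilon)^2\mathcal R_{ij}$. Finally, $(1+\varepsilon)^2/(1-\varepsilon)^2\le1+16\varepsilon$. ∎

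### 2.3. Clustering by Exemplar Normals

The parameters are

$$q=2Q(2Q+1),\qquad r=q+1,\qquad m=\lceil20(r+2)^2K^4\rceil,$$

$$\lambda=\frac{C_1}{\varepsilon},\qquad \gamma=\frac{\varepsilon^6}{C_2},\qquad R=\frac{4L}{\gamma^2},\qquad \theta=\frac1{C_3R^{10Q+12}},\qquad \Delta=\theta^{-Q(Q+1)}.$$

The constants $C_1,C_2,C_3$ depend only on $Q,\alpha,L,K$, and are chosen sufficiently large in this order.

For $S\subset\mathbb R^d$, let $B_S(\ell)$ be the average of $\ell^2$ over the sample points in $S$. For a positive definite form $B$ with $B(1)=1$, *$B$-coordinates* are affine coordinates in which $1,x_1,\dots,x_d$ are $B$-orthonormal. For a polynomial $p$, let $|p|$ be the Euclidean norm of its monomial coefficients, and let $\|\nabla^sp\|^2=\sum_{\beta\in\{1,\dots,d\}^s}(\partial_\beta p)^2$.

The algorithm uses one subroutine.

**Gauge of a form $B$:** Work in $B$-coordinates. Form $\lfloor n/m\rfloor$ consecutive disjoint blocks of $m$ sample points. For each block, let $Z$ be the matrix whose columns are its vectors $z$, and let the columns of $O$ be an orthonormal basis of their span. With $e_0=(1,0,\dots,0)$, define for $V\succeq0$ of trace one

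$$W=I/D+e_0e_0^\top+V,\qquad H=\operatorname*{avg}_{\text{blocks}}\ O(O^\top WO)^{-1}O^\top .$$

Start from $V=I/D$. While $H$ has a unit eigenvector $v$ with eigenvalue above $2m$, add $(vv^\top-V)/(2D^2)$ to $V$. The *gauge* is $N(x)=(z^\top Wz)^{1/2}$. By construction,

$$N\ge1,\qquad N^2\ge|z|^2/D,\qquad \operatorname{tr}W=3.\tag{1}$$

This is a Frank–Wolfe iteration [20] for a log-determinant objective, related to the normalizations of Tyler [21] and Forster [22]. Using blocks in place of single points is what will control high moments.

The algorithm starts with the cell $\mathbb R^d$ and treats each cell $S$ in three steps.

**Calibration:** Put $B^{(0)}=B_S$. Given $B^{(t)}$ and its gauge $N_t$, put $B^{(t+1)}=B_{S\cap\{N_t\le\lambda\}}$. Stop as soon as $B^{(t+1)}\succeq B^{(t)}/4$, and let $B=B^{(t+1)}$. The next two steps use $B$-coordinates.

**Exemplar normals:** Let $N$ be the gauge of $B$, and let $w=N^{-2Q}$. For each $t=1,\dots,Q$, solve the generalized eigenvalue problem

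$$\min_{\deg p=t}\ E_n[wp^2]+\Delta^{-2}|p|^2\qquad s.t.\quad\|\nabla^tp\|=1.\tag{2}$$

The average is over the whole sample. For the minimizer $p$ and $1\le s\le t$, define

$$A_s(x)=\sum_{\beta\in\{1,\dots,d\}^{s-1}}\nabla\partial_\beta p(x)\,\nabla\partial_\beta p(x)^\top .$$

Compute an orthonormal eigenbasis of $A_s(\mathbf x_l)$ for every $t$, $s$ and $l$. These vectors are the *exemplar normals*.

**Low-density cut:** Try all functions $\ell(x)=R^{5a}\,u\cdot(x-\mathbf x_{l'})$, where $u$ is an exemplar normal, $\mathbf x_{l'}$ is a sample point and $a\in\{1,\dots,Q+1\}$. Accept $\ell$ if

$$P_n(1<|\ell|\le R^2)\le2\gamma,\qquad P_n(S\cap\{|\ell|\le1\})\ge\frac\alpha2,\qquad P_n(S\cap\{|\ell|>1\})\ge\frac\alpha2.\tag{3}$$

If some $\ell$ is accepted, replace $S$ by these two parts. Otherwise output $S$ and $B$.

Test (3) plays the role of the balanced pairwise criterion of [5]. It ensures that at most a fraction $4\gamma$ of all pairs lie on opposite sides of the cut while their values of $\ell$ differ by at most $R^2-1$.

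## 3. THEORETICAL ANALYSIS

In this section $C$ and $c$ are positive constants that depend only on $Q,\alpha,L,K$, and not on $C_1,C_2,C_3$. Put

$$\eta=4Q\gamma,\qquad \xi=\frac1{C_4\Delta^3D^Q},$$

where $C_4$ is a further large constant. In particular $D\xi\le\gamma$. We call $S$ *$\beta$-pure for $G$* if $P(1_S(X)\ne1_G(Y))\le\beta$.

### 3.1. The Sample

Let $\mathcal E$ be the family of sets defined by Boolean combinations of at most $Q+1$ polynomial inequalities of degree at most $2Q$. We use three properties of the sample.

**(E1)** $|P_n(X\in E,Y\in G)-P(X\in E,Y\in G)|\le\xi$ for all $E\in\mathcal E$ and all $G$.

**(E2)** For every symmetric matrix $A$, the fraction of blocks with $Z^\top AZ\succeq0$ is within $\alpha^m/10$ of the probability of this event.

**(E3)** $E_n[zz^\top]\preceq(3\kappa D/\delta)M_1$.

A family with $b$ real parameters, defined by a fixed Boolean formula in $s$ polynomial inequalities of degree at most $t$, has VC dimension $O(b\log(2st))$ [23]. The families in (E1) thus have dimension at most $CD^{2Q}$. The family in (E2) is defined by fewer than $2^m$ principal minors, so it has dimension at most $CD^2$.

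For a family of VC dimension $b$ and $n$ observations, the uniform deviation is $O(\sqrt{(b+\log(1/\delta))/n})$ with probability $1-\delta$ [24]. Property (E3) follows from Markov's inequality for $\operatorname{tr}(M_1^{-1}E_n[zz^\top])$, whose mean is at most $\kappa D$. Hence, for large $C_0$, all three properties hold with probability at least $1-\delta$. We assume them from now on.

Both families are invariant under affine changes of coordinates. The bounds are uniform, so they apply to sets and matrices computed from the sample. Integrating (E1) over levels gives

$$|E_ng-Eg|\le T\xi\quad\text{if }0\le g\le T\text{ and all sets }\{g>s\}\text{ lie in }\mathcal E.\tag{4}$$

### 3.2. Consequences of Smoothness

**Lemma 1.** *(Small Balls) (a) If $\zeta$ is a vector of $b$ affine functions that are centered and orthonormal under $P_i$, then its density is at most $(L/2\pi)^{b/2}$.*

*(b) Every nonzero affine $\ell$ satisfies*

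$$P_i(|\ell|\le\|\ell\|_i/R)\le\gamma,\qquad P_i(|\ell|>R\|\ell\|_i)\le\gamma.$$

*Proof.* (a) Whiten the class so that $\zeta$ consists of the first $b$ coordinates, and let $g$ be its density. By (A), $g(\zeta)e^{L|\zeta|^2/2}$ is an integral of log-convex functions. It is therefore log-convex. It is finite almost everywhere, and hence everywhere. At each $\zeta_0$, a supporting hyperplane gives a vector $v$ with

$$g(\zeta)\ge g(\zeta_0)\exp\big(v\cdot(\zeta-\zeta_0)-L|\zeta-\zeta_0|^2/2\big).$$

Integration yields $1\ge g(\zeta_0)(2\pi/L)^{b/2}$.

(b) The second bound is Markov's inequality. For the first, let $\|\ell\|_i=1$, and let $\sigma^2$ be the variance of $\ell$. If $\sigma^2\ge1/R$, part (a) bounds the probability by $\sqrt{L/R}\le\gamma$. Otherwise $|E_i\ell|\ge3/4$, and Chebyshev's inequality bounds it by $4\sigma^2\le\gamma$. ∎

The next inequality is classical for the Gaussian measure (see [25]), and [26] proves dimension-free versions for product measures. We derive it from a one-sided Hessian bound by the standard Bochner integration by parts.

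**Lemma 2.** *(Markov–Bernstein Inequality) Let $g$ be a positive integrable function with finite moments of order $2t$. Suppose that $\log g(x)+\frac{L'}2x^\top\Sigma^{-1}x$ is convex, where $\Sigma\succ0$. Then every polynomial $p$ of degree at most $t$ satisfies*

$$\int\nabla p^\top\Sigma\,\nabla p\ g\le tL'\int p^2g.$$

*Proof.* Change coordinates so that $\Sigma=I$. The convexity assumption is preserved by translations and mixtures, and hence by convolution with a Gaussian. Both sides of the inequality converge as the variance of this Gaussian tends to zero. We may thus assume that $g$ is smooth and that its derivatives have finite absolute moments of order $2t$. This justifies the integrations by parts below.

We use induction on $t$, the case $t=0$ being trivial. Let $F=\nabla p$ and $\phi=\operatorname{div}F$. The bound $\nabla^2\log g\succeq-L'I$ gives

$$(F\cdot\nabla g)^2/g\le F^\top(\nabla^2g)F+L'g|F|^2 .$$

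Integration by parts gives

$$\int F^\top(\nabla^2g)F=\int g\,\big(\phi^2+2F\cdot\nabla\phi+\|\nabla^2p\|^2\big),\qquad \int\phi\,F\cdot\nabla g=-\int g\,\big(\phi^2+F\cdot\nabla\phi\big).$$

Expanding the square of $\operatorname{div}(gF)=g\phi+F\cdot\nabla g$, we obtain

$$\int\frac{(\operatorname{div}(gF))^2}{g}\le\int g\,\big(\|\nabla^2p\|^2+L'|F|^2\big)\le tL'\int g|F|^2 .$$

The last step applies the induction hypothesis to each first derivative of $p$. Finally,

$$\int g|F|^2=-\int p\operatorname{div}(gF)\le\Big(\int p^2g\Big)^{1/2}\Big(tL'\int g|F|^2\Big)^{1/2}.\qquad∎$$

### 3.3. The Gauge

The next lemma assumes no relation between $B$ and class $j$. The class may be arbitrarily wide or distant in $B$-coordinates.

**Lemma 3.** *(One Gauge Controls All Classes) For every positive definite $B$ with $B(1)=1$, the gauge is found in at most $4D^2\log(3D)$ steps. For every class $j$ and every affine $\ell$,*

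$$\big(E_j|\ell/N|^{2Q}\big)^{1/(2Q)}\le C\,B(\ell)^{1/2}.$$

*Proof.* **Termination.** The matrix $H$ is the gradient of $\Phi(V)=\operatorname{avg}\log\det(O^\top WO)$. We have $\operatorname{tr}(HV)\le\operatorname{tr}(HW)\le m$. Hence, at each step, the derivative of $\Phi$ in direction $vv^\top-V$ exceeds $m$. Since $W\succeq I/D$, the second derivative along this segment is at least $-D^2\|vv^\top-V\|_F^2\ge-2D^2$. Each step therefore increases $\Phi$ by at least $m/(4D^2)$. The range of $\Phi$ has length at most $m\log(3D)$, which bounds the number of steps.

**A bound on random spans.** Let $\ell=v\cdot z$ with $B(\ell)=1$, and write $|y|_W^2=y^\top Wy$. The maximum of $(v\cdot y)^2/|y|_W^2$ over the span of a block is $v^\top O(O^\top WO)^{-1}O^\top v$. At termination its average over blocks is at most $2m$. Put $\Lambda=20m\alpha^{-m}$. Then all but a fraction $\alpha^m/10$ of the blocks satisfy

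$$(v\cdot y)^2\le\Lambda|y|_W^2\quad\text{for all }y\text{ in the span of the block.}\tag{5}$$

Condition (5) says that $Z^\top(\Lambda W-vv^\top)Z\succeq0$. By (E2), a fresh block violates it with probability at most $\alpha^m/5$. Consequently, $m$ independent vectors $z^1,\dots,z^m$ from class $j$ violate it with probability at most $1/5$.

**Decomposition of $\ell$.** Change linear coordinates on $\mathbb R^D$ so that $E_j[zz^\top]=I$, transforming $v$ and $W$ accordingly. Let $\omega_1\ge\dots\ge\omega_D>0$ be the eigenvalues of $W$, and let $\tau=\sum_{a>r}\omega_a$. This sum is zero if $D\le r$. We claim that

$$vv^\top\preceq20\Lambda\,(W+\tau I).\tag{6}$$

Fix $y$. Let $\Pi$ be the orthogonal projection onto the span of $v$, $y$ and the top $\min(r,D)$ eigenvectors. Put $\Gamma=\frac1m\sum_a(\Pi z^a)(\Pi z^a)^\top$. By (B),

$$E\|\Gamma-\Pi\|_F^2\le(r+2)^2K^4/m\le1/20 .$$

Thus $\Gamma\succeq\Pi/2$ with probability at least $4/5$. Also $E_j|(I-\Pi)z|_W^2=\operatorname{tr}(W(I-\Pi))\le\tau$. Hence $\sum_a|(I-\Pi)z^a|_W^2\le5m\tau$ with probability at least $4/5$.

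Fix a realization with both of these properties and (5). Let $\Gamma^+$ be the pseudoinverse, and set

$$c_a=\frac{z^a\cdot\Gamma^+y}{m},\qquad y'=\sum_ac_az^a .$$

Then $\Pi y'=y$ and $\sum_ac_a^2\le2|y|^2/m$. It follows that $v\cdot y'=v\cdot y$. By Cauchy–Schwarz,

$$|y'-y|_W^2=\Big|\sum_ac_a(I-\Pi)z^a\Big|_W^2\le10\tau|y|^2 .$$

Applying (5) to $y'$ proves (6).

Let $b=(W+\tau I)^{-1}v$. By (6), $|b|_W^2+\tau|b|^2\le20\Lambda$. Since $v=Wb+\tau b$,

$$\frac{|\ell|}{N}\le\sqrt{20\Lambda}+|\sqrt\tau\,b\cdot z|\cdot\frac{\sqrt\tau}{N}.$$

If $\tau=0$ we are done. Otherwise, (B) bounds the $L^{2Q+1}(P_j)$ norm of $\sqrt\tau\,b\cdot z$ by $K\sqrt{20\Lambda}$. We have $\frac1{2Q}=\frac1{2Q+1}+\frac1q$. By Hölder's inequality, it remains to prove $E_j(\sqrt\tau/N)^q\le C$.

**The negative moment.** Let $\omega'_a=\min(\omega_a,\omega_{r+1})$ and $\tau'=\sum_a\omega'_a$. Then $\tau'\ge\tau$ and $\tau'\ge(r+1)\omega_{r+1}$. The vector $(r+1)\omega'/\tau'$ has entries in $[0,1]$ that sum to $r+1$. It is therefore the mean of the indicator of a random set $J$ of size $r+1$. In the eigenbasis of $W$,

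$$N^2\ge\frac{\tau}{r+1}\,E_J|z_J|^2 .$$

By Jensen's inequality it suffices to bound $E_j|z_J|^{-q}$ for each $J$. The entries of $z_J$ are $r+1$ orthonormal affine functions. Their span contains $r$ centered orthonormal ones, which form a vector $\zeta$ with $|\zeta|\le|z_J|$. Lemma 1(a) and $r>q$ give $E_j|\zeta|^{-q}\le C$. ∎

A cell contains stray points from other classes, and these can dominate its covariance. The gauge removes their effect.

**Lemma 4.** *(Calibration) Let $S$ be an intersection of at most $Q-1$ slabs or complements of slabs, and let it be $\eta$-pure for a nonempty $G$. Calibration stops after $C\log(\kappa D/\delta)$ rounds, and its output satisfies $(1-\varepsilon)M_G\preceq B\preceq(1+\varepsilon)M_G$.*

*Proof.* Let $\beta=7/\lambda^2$. For large $C_2$ we have $\xi\le\eta\le\lambda^{-2}$. Suppose that a set $S'$ used in calibration is $\beta$-pure for $G$. Then $|P_n(S')-\pi_G|\le2\beta$. If $M_G(\ell)=1$, then $E[1_G(Y)\ell^4]\le C$ by (B). With $T=\beta^{-1/2}$, (4) gives

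$$E_n[1_{S'}\ell^2]\ge E[1_G(Y)\min(\ell^2,T)]-2T\beta\ge\pi_G-C\sqrt\beta .$$

For large $C_1$, it follows that

$$B_{S'}\succeq(1-\varepsilon)M_G,\qquad P_n(S')\ge\frac{\pi_G}{1+\varepsilon/2}.\tag{7}$$

This applies to $S$ itself. If $B^{(t)}\succeq M_G/2$, then (1) gives $E[1_G(Y)N_t^2]\le6$. The next set $S\cap\{N_t\le\lambda\}$ is then $(\eta+6/\lambda^2)$-pure, and so $\beta$-pure. By induction, (7) holds in every round.

For the upper bound, let $S'=S\cap\{N_t\le\lambda\}$. On $S'$ we have $\ell^2\le\lambda^2(\ell/N_t)^2\le\lambda^2DB^{(t)}(\ell)$. Using (4), and then Cauchy–Schwarz and Lemma 3,

$$\begin{aligned}E_n[1_{S'}\ell^2]&\le\pi_GM_G(\ell)+\lambda^2E\big[1_S(X)1_{Y\notin G}\,(\ell/N_t)^2\big]+\lambda^2D\xi B^{(t)}(\ell)\\&\le\pi_GM_G(\ell)+C\lambda^2\sqrt\eta\,B^{(t)}(\ell).\end{aligned}$$

For large $C_2$, this and (7) yield

$$B^{(t+1)}\preceq(1+\varepsilon/2)M_G+(\varepsilon/100)B^{(t)}.\tag{8}$$

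If the stopping rule holds, (8) implies $B^{(t)}\preceq6M_G$, and then $B^{(t+1)}\preceq(1+\varepsilon)M_G$.

By (E3), $B^{(0)}\preceq(C\kappa^2D/\delta)M_G$. So (8) gives $B^{(t)}\preceq2M_G$ within the stated number of rounds. At that point $B^{(t+1)}\succeq M_G/2\succeq B^{(t)}/4$, and calibration stops. ∎

### 3.4. Exemplar Normals

**Lemma 5.** *(An Exemplar Exposes a Thin Direction) Suppose that $M_G/2\preceq B\preceq2M_G$, and that no class dominates all members of $G$. Then, for each $i\in G$, some exemplar normal $u$ satisfies $u^\top\Sigma_iu\le C\theta$ in $B$-coordinates.*

*Proof.* We work in $B$-coordinates. For $i\in G$, both $M_i$ and $\Sigma_i$ are at most $(2/\alpha)I$. Put $\rho=\theta^{-Q}$, so that $\Delta=\rho^{Q+1}$.

A polynomial of degree at most $Q$ satisfies $p^2\le|p|^2|z|^{2Q}$ and $\sum_a|\partial_ap|^2\le Q^2|p|^2$. Hence, by (1),

$$wp^2\le D^Q|p|^2,\qquad w\|\nabla^sp\|^2\le CD^Q|p|^2.\tag{9}$$

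**A nearly vanishing polynomial exists.** Each class $j$, inside or outside $G$, fails to dominate some member of $G$. A function witnessing this is nonconstant, so we can scale it to $\ell_j=v_j\cdot x+b_j$ with $|v_j|=1$. Then

$$\|\ell_j\|_j\le CB(\ell_j)^{1/2}/\Delta\le C(1+|b_j|)/\Delta.\tag{10}$$

For $j\in G$, the inequality $|b_j|\le\|\ell_j\|_j+\|v_j\cdot x\|_j$ and (10) give $|b_j|\le C$. Therefore $J=\{j:|b_j|\le\rho\}$ is nonempty. Let

$$t=|J|,\qquad p^*=\prod_{j\in J}\ell_j .$$

The function $\sqrt w\,p^*$ is a product of $Q$ factors: $\ell_a/N$ for $a\in J$, and $Q-t$ copies of $1/N$. Its $L^2(P_j)$ norm is at most the product of their $L^{2Q}(P_j)$ norms. There are two cases.

If $j\in J$, the factor $\ell_j/N$ has norm at most $C\rho/\Delta$, by (B), (10) and $N\ge1$. Every other factor has norm at most $C\rho$ by Lemma 3. The product is at most $C\rho^Q/\Delta=C/\rho$.

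If $j\notin J$, then $t<Q$, so a factor $1/N$ is present. We have

$$\frac1N\le\frac1{|b_j|}\Big(|\ell_j|+\frac{|v_j\cdot x|}N\Big).$$

By (B), (10) and Lemma 3, the norm of $1/N$ is at most $C/\rho$. For $a\in J$ we have $|\ell_a|/N\le|v_a\cdot x|/N+\rho/N$, which has norm at most $C$. The product is again at most $C/\rho$.

Thus $E[w(p^*)^2]\le C\rho^{-2}$. Moreover $|p^*|^2\le Q!\,(2\rho^2)^Q$, so $\Delta^{-2}|p^*|^2\le C\rho^{-2}$.

The number $\|\nabla^tp^*\|^2$ is $t!$ times the permanent of the Gram matrix of the $v_j$, $j\in J$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [27]. Hence $\|\nabla^tp^*\|\ge1$.

By (4) and (9), $|E_n[wp^2]-E[wp^2]|\le\Delta^{-2}|p|^2$ for every $p$ of degree at most $Q$. Comparison with $p^*/\|\nabla^tp^*\|$ shows that the minimizer $p$ of (2) in degree $t$ satisfies

$$E[wp^2]\le C\rho^{-2},\qquad|p|^2\le C\Delta^2.\tag{11}$$

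**One derivative is much larger than the preceding one.** Fix $i\in G$, and let $a_s=E_i[w\|\nabla^sp\|^2]$. By (11), $a_0\le C\rho^{-2}$. By Jensen's inequality and (1),

$$a_t=E_iw\ge(E_iN^2)^{-Q}\ge c .$$

Let $s$ be the least index with $a_s\ge\theta^{t-s}a_t$. Then $a_s\ge c/\rho$. Since $\rho$ is large, $s\ge1$, and minimality gives $a_{s-1}\le\theta a_s$.

By (1), $\nabla^2\log N^2\preceq6I\preceq(12/\alpha)\Sigma_i^{-1}$. So $g=wf_i$ satisfies the assumptions of Lemma 2, with $\Sigma=\Sigma_i$ and $L'=L+12Q/\alpha$. Apply the lemma to all derivatives of $p$ of order $s-1$ and sum. Since $\operatorname{tr}A_s=\|\nabla^sp\|^2$, we obtain

$$E_i[w\operatorname{tr}(\Sigma_iA_s)]\le QL'a_{s-1}\le QL'\theta\,E_i[w\operatorname{tr}A_s].$$

**A sample point witnesses this.** Consider the polynomial

$$\psi=2\operatorname{tr}A_s-\frac{\operatorname{tr}(\Sigma_iA_s)}{QL'\theta}.$$

We have $E_i[w\psi]\ge a_s\ge c/\rho$. By (9) and (11), $w\psi\le C\Delta^2D^Q$ everywhere. Therefore

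$$P(\psi>0)\ge c\,\Delta^{-3}D^{-Q}>\xi$$

for large $C_4$. By (E1), some sample point has $\psi(\mathbf x_l)>0$. At this point $A_s\neq0$, and $\operatorname{tr}(\Sigma_iA_s)/\operatorname{tr}A_s<2QL'\theta$. This ratio is a weighted average of $u^\top\Sigma_iu$ over any orthonormal eigenbasis of $A_s(\mathbf x_l)$. One of the eigenvectors therefore satisfies the claim. ∎

### 3.5. Low-Density Cuts

**Lemma 6.** *(Cuts Respect Classes) (a) If $\ell$ satisfies the first condition of (3), the slab $\{|\ell|\le1\}$ is $4\gamma$-pure for some set of classes.*

*(b) Let $S$ and $G$ be as in Lemma 4, and suppose that no class dominates all members of $G$. Then some cut of $S$ is accepted.*

*Proof.* (a) Let $G'=\{i:\|\ell\|_i<R\}$. By Lemma 1(b), $P_i(|\ell|\le1)\le\gamma$ for $i\notin G'$, and $P_i(|\ell|>R^2)\le\gamma$ for $i\in G'$. By (3) and (E1), $P(1<|\ell|\le R^2)\le3\gamma$. So the slab is $4\gamma$-pure for $G'$.

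(b) Fix $i\in G$. Lemmas 4 and 5 provide an exemplar normal $u$ with $\sigma^2=u^\top\Sigma_iu\le C\theta$. The slab $\{|u\cdot(x-\mu_i)|\le2\sigma\}$ has probability at least $3\alpha/4>\xi$, so it contains a sample point $\mathbf x_{l'}$.

Put $\ell_0=u\cdot(x-\mathbf x_{l'})$. Then $\|\ell_0\|_i\le C\sqrt\theta$. On the other hand $B(\ell_0)\ge|u|^2=1$, so some $i'\in G$ has $\|\ell_0\|_{i'}\ge1/2$.

For each class $j$, at most one integer $a$ has $R^{5a}\|\ell_0\|_j\in(R^{-1},R^3)$. Choose $a\in\{1,\dots,Q+1\}$ for which this happens for no class, and let $\ell=R^{5a}\ell_0$. By Lemma 1(b), every class $j$ is of one of two types:

- $\|\ell\|_j\le1/R$, and then $P_j(|\ell|>1)\le\gamma$.
- $\|\ell\|_j\ge R^3$, and then $P_j(|\ell|\le R^2)\le\gamma$.

With (E1), this gives the first condition of (3). Class $i$ is of the first type, because $C\sqrt\theta\,R^{5Q+5}\le1/R$ for large $C_3$. Class $i'$ is of the second type, because $R^5/2\ge R^3$. Each part of $S$ therefore has empirical mass at least $\alpha(1-\gamma)-\eta-\xi\ge\alpha/2$. ∎

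### 3.6. Proof of Theorem 1

We show by induction that a cell at depth $h$ is $4h\gamma$-pure for a nonempty group of at most $k-h$ classes, and that the groups of the current cells partition the classes. This holds for $\mathbb R^d$.

Suppose that a cell at depth $h\le k-1$, with group $G$, is cut. By Lemma 6(a), its two parts are $4(h+1)\gamma$-pure for $G\cap G'$ and $G\setminus G'$ respectively, and $4(h+1)\gamma\le\eta$. A part that is $\eta$-pure for the empty set has empirical mass at most $\eta+\xi<\alpha/2$, contrary to (3). Both groups are therefore nonempty, which completes the induction.

It follows that at most $2k-1$ cells are treated, and that Lemma 4 applies to each. The two errors in (i) are at most $Q(\eta+\xi)\le\varepsilon$. Part (ii) follows from Lemma 4 and $\eta+\xi\le\varepsilon\alpha$. An output cell has no accepted cut, so Lemma 6(b) gives (iii). Under (C) a class dominates only itself, so every group is a single class.

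For each cell, the algorithm computes at most $C\log(\kappa D/\delta)$ gauges and solves $Q$ eigenvalue problems of size at most $D^Q$. It then tests at most $Cn^2d$ cuts. Since $D^Q$ and $\log(1/\delta)$ are at most $n$, the bound on the number of operations follows. ∎

## 4. CONCLUSION

A fixed number of smooth classes with bounded moments can be clustered in polynomial time whenever every pair is linearly separated by a large enough dimension-free margin. Under these assumptions, labels improve the pairwise least squares risk by at most a factor $1+O(\varepsilon)$. No density is estimated. Each cut takes its normal from one exemplar and its position from another.

The constants in the proof are large, and we make no claim about practical performance. Unlike the results of [10, 11] for Gaussians, the guarantee does not cover adversarial outliers, and it does not promise to separate a class from one that dominates it. Assumption (A) also excludes densities with sharp edges.
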